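\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cexit}{\mathsf{exit}}
\newcommand{\cstop}{\mathsf{stop}}

\begin{document}

\title{Database Repairs and Small Argumentation Frameworks:\\
What Can Be Added to Keys and Foreign Keys}
\author{Claude}
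\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subset repairs of an inconsistent database can sometimes be described as
exactly the preferred extensions of an argumentation framework. We determine all
constraints that admit such a description, under three requirements: the
frameworks have polynomial size, they inherit the symmetries of the database, and
they still exist after keys and foreign keys are added. A constraint here is any
isomorphism-closed class of finite databases containing the empty one. No
definability or computability is assumed. For frameworks in which sets attack
sets, the requirements are met exactly by the constraints axiomatized by finitely
many denial constraints and disjunctive tuple-generating dependencies with
inequalities. For frameworks in which sets attack single arguments (SETAFs), the
dependencies must moreover be local-as-view, and the denial constraints must
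satisfy a self-defense condition.

For standard constraint classes we remove the symmetry requirement and obtain a
dichotomy. A finite set of tuple-generating dependencies (resp., denial
constraints) has polynomial-size SETAFs under every addition of keys and foreign
keys if it is equivalent to local-as-view dependencies (resp., to denial
constraints with at most two atoms). Otherwise, one fixed addition forces
exponentially many attacks. In particular, a recently stated correspondence for
denial constraints combined with local-as-view dependencies is false, and no other
polynomial-size SETAFs satisfy it.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints (ICs) is commonly analyzed
through its \emph{subset repairs}, the maximal consistent sets of its
facts~\cite{CM05}. Abstract argumentation~\cite{Dung95} has a similar notion in
the \emph{preferred extensions}, the maximal sets of arguments that are free of
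conflicts and answer every attack. When the two coincide, the attack relation
explains why a fact is kept or dropped, and argumentation solvers can reason about
repairs.

Such correspondences have been found for one class of ICs at a time. Denial
constraints (DCs) translate to SETAFs, in which a set of arguments may attack an
argument~\cite{BB20,NP06}. Functional and inclusion dependencies translate to
Dung's frameworks~\cite{MVBN24}. Mahmood, Virtema, Barlag and Ngonga
Ngomo~\cite{MVBN26} translate local-as-view tuple-generating dependencies (LTGDs)
to SETAFs. They ask how much further the approach extends, and suggest that
general tuple-generating dependencies (TGDs) need hyper argumentation frameworks
(HYPAFs), in which sets attack sets~\cite{DDK23}.

In this paper we determine where the approach ends. The question has to involve
size, since every non-empty finite antichain of finite sets is the set of preferred
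extensions of some SETAF~\cite{DFW19}. We therefore ask for frameworks of
polynomial size whose preferred extensions are exactly the repairs. We ask that
such frameworks still exist when keys and foreign keys are added, as they must for
any constraint language that contains these basic ICs. Finally, we ask that every
automorphism of the database extend to the framework. This holds for any
construction that does not depend on the names of the constants, including those
cited above.

Our first contribution characterizes the constraints that meet these requirements
among \emph{all} isomorphism-closed classes of finite databases containing the
empty database. For HYPAFs, they are the classes defined by finitely many
\emph{rules}, that is, DCs and disjunctive TGDs with inequalities
(Theorem~\ref{thm:hypaf}). For SETAFs, they are the classes defined by finitely
many rules with one body atom together with DCs that are \emph{self-defending}
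(Theorem~\ref{thm:setaf}). Thus the existence of small symmetric frameworks, even
non-computable ones, forces a finite first-order axiomatization of a specific
shape.

The main difficulty is that a translation is only required to get the
\emph{maximal} consistent sets right, and a maximal set may reveal through the
facts it contains which facts it lacks. We use keys and foreign keys to turn every
consistent database into part of a repair, in such a way that no bounded piece of
the repair reveals what is missing. A theorem on permutation groups shows that
bounded pieces are all that the attacks can inspect.

Our second contribution is a dichotomy between polynomial and exponential SETAFs
for sets of universal constraints and for sets of disjunctive TGDs, again in the
presence of keys and foreign keys (Theorems~\ref{thm:lower}
and~\ref{thm:dichotomy}). Its lower bound needs neither symmetry nor a
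complexity-theoretic assumption. Table~\ref{tab:overview} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\multicolumn{3}{c}{\textbf{Arbitrary constraints}, symmetric translations}\\
\midrule
Target & Polynomial size iff definable by finitely many & \\
\midrule
HYPAFs & rules & Thm.~\ref{thm:hypaf}\\
SETAFs & LAV rules and self-defending DCs & Thm.~\ref{thm:setaf}\\
\midrule
\multicolumn{3}{c}{\textbf{Standard ICs}, arbitrary translations to SETAFs}\\
\midrule
ICs & Polynomial size iff & \\
\midrule
DCs & equivalent to DCs with at most two atoms & Thm.~\ref{thm:dichotomy}\\
TGDs & equivalent to LTGDs & Thm.~\ref{thm:dichotomy}\\
Disjunctive TGDs & equivalent to LAV rules & Thm.~\ref{thm:dichotomy}\\
Universal constraints & sensitive (a decidable property) & Thm.~\ref{thm:dichotomy}\\
\bottomrule
\end{tabular}
\caption{Summary of the results. Polynomial size is required under every addition
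of keys and foreign keys. In the lower part, all remaining cases need
$2^{\Omega(|D|)}$ attacks on some family of databases $D$.}
\label{tab:overview}
\end{table}

\paragraph{Related Work}
Dvo\v{r}\'ak, Fandinno and Woltran~\cite{DFW19} describe the families of extensions
that SETAFs of unrestricted size can realize. Their condition for admissible sets,
set-conflict-sensitivity, is the dividing line of our dichotomy. We show that it
also governs the size needed under preferred semantics.

Classes of dependencies have been characterized by closure and locality
properties~\cite{MV86,tCFK15,ZZJ20,CKP21}. Those results assume either that the
class is already definable in some logic or, to obtain finitely many axioms, that
it satisfies a form of locality. We have to derive locality from a bound on the size of
frameworks. Lemma~\ref{lem:local}, which connects locality with rules, is a variant
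of the diagram argument of Console, Kolaitis and Pieris~\cite{CKP21}. The idea that
symmetry and polynomial size force bounded supports comes from work on symmetric
circuits~\cite{DGS86,AD17}. A circuit, however, is correct on every input, whereas
our frameworks are constrained only in their maximal admissible sets.

\paragraph{Prior Work}
Our starting point is~\cite{MVBN26}, and our upper bounds use its idea of
self-attacking auxiliary arguments. Theorem~18 of that paper states that its
constructions for DCs and for LTGDs can be combined. Example~\ref{ex:counter}
refutes this statement. By Theorem~\ref{thm:dichotomy}, no other polynomial-size
SETAFs can replace the combined construction. The correspondence does hold for DCs
with at most two atoms (Corollary~\ref{cor:upper}). The results of~\cite{MVBN26} on
each class separately, on functional and inclusion dependencies, and on complexity
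are not affected.

\section{Preliminaries}

\paragraph{Databases}
A \emph{schema} $\tau$ is a non-empty finite set of relation names of positive
arity. A \emph{database} is a finite set $D$ of facts over a fixed countably
infinite set of constants, and $\dom(D)$ is the set of constants occurring in it. A
\emph{renaming} is a permutation of the constants. For a set $Y$ of constants,
$D[Y]$ consists of the facts of $D$ whose constants all lie in $Y$.

A \emph{constraint} over $\tau$ is a class $\K$ of $\tau$-databases that contains
$\emptyset$ and is closed under renaming. A \emph{repair} of $D$ is an
inclusion-maximal subset of $D$ that belongs to $\K$. A database is
\emph{extendable} if it is a subset of some member of $\K$.

\paragraph{Integrity Constraints}
A \emph{rule} is a constant-free sentence
\[
\forall\mathbf x\Big(\varphi(\mathbf x)\land\beta(\mathbf x)\rightarrow
\bigvee_{i=1}^{s}\exists\mathbf y_i\,
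\big(\psi_i(\mathbf x,\mathbf y_i)\land\beta_i(\mathbf x,\mathbf y_i)\big)\Big).
\]
Here the \emph{body} $\varphi$ and the $\psi_i$ are non-empty conjunctions of
relational atoms, and $\beta,\beta_i$ are Boolean combinations of equalities. Every
variable of $\mathbf x$ occurs in $\varphi$, and every variable of $\mathbf y_i$
occurs in $\psi_i$. These are the generic ICs of~\cite{MVBN26}, with the built-in
predicates restricted to $=$ and $\neq$ but allowed on both sides. When we count
atoms, we count only relational ones.

A rule is a \emph{DC} if $s=0$, and a DC is \emph{binary} if it has at most two
atoms. A rule without existential variables is a \emph{universal constraint} (UC).
A rule with $s\geq1$ and without $\beta,\beta_i$ is a \emph{disjunctive TGD}, and a
\emph{TGD} if $s=1$. A \emph{LAV rule} is a rule with a single body atom, and an
\emph{LTGD} is a TGD that is a LAV rule. A \emph{key} forbids two distinct facts of
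a relation to agree on given attributes. A \emph{foreign key} is an inclusion
dependency whose target attributes form a key. Keys are binary DCs, and foreign
keys are LTGDs.

We identify a set of rules with the class of its finite models, so equivalence
always refers to finite databases. Let $\Gamma$ be a set of rules over a schema
containing $\tau$. Then $\K+\Gamma$ is the class of databases that satisfy $\Gamma$
and whose $\tau$-facts form a member of $\K$.

\paragraph{Set-Based Argumentation}
A \emph{HYPAF} is a pair $\F=(A,R)$, where $A$ is a finite set of arguments and $R$
is a set of \emph{attacks} $(T,H)$ with $T,H\subseteq A$ and $H\neq\emptyset$. We
call $T$ the \emph{tail} and $H$ the \emph{head}, and use the collective reading of
attacks~\cite{DDK23,DDK24}. A set $S$ \emph{attacks} a set $S'$ if $T\subseteq S$
and $H\subseteq S'$ for some $(T,H)\in R$. A set $S\subseteq A$
\begin{enumerate}
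\item is \emph{conflict-free} if it does not attack itself;
\item \emph{defends itself} if it attacks $T$ whenever $(T,H)\in R$ and
$H\subseteq S$;
\item is \emph{admissible} if it has both properties;
\item is \emph{preferred} if it is an inclusion-maximal admissible set.
\end{enumerate}
The \emph{width} of $\F$ is the largest size of a head. HYPAFs whose heads are
singletons are \emph{SETAFs} with their usual semantics. For these we write $(T,e)$
for $(T,\{e\})$.

\begin{definition}\label{def:translation}
A \emph{translation} of a constraint assigns to every database $D$ a HYPAF
$\F_D=(A,R)$ with $D\subseteq A$ whose preferred extensions are exactly the repairs
of $D$. It is
\begin{itemize}
\item \emph{polynomial} if there is an integer $c\geq1$ with $|A|+|R|\leq|D|^c$
whenever $|D|\geq2$;
\item \emph{symmetric} if for every renaming $\pi$ with $\pi D=D$, some
automorphism of $\F_D$ maps each $f\in D$ to $\pi f$.
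\end{itemize}
A constraint $\K$ is \emph{HYPAF-translatable} if $\K+\Gamma$ has a symmetric
polynomial translation for every finite set $\Gamma$ of keys and foreign keys,
possibly over a larger schema. It is \emph{SETAF-translatable} if these translations
can be chosen to produce SETAFs.
\end{definition}

The map $D\mapsto\F_D$ need not be computable, and tails may be arbitrarily large.

\section{Translating Arbitrary Constraints to Argumentation Frameworks}

Section~\ref{sec:upper} constructs frameworks from rules. The rest of this section
proves that the construction covers every translatable constraint.
Section~\ref{sec:hide} sets up the databases on which we examine a given
translation. Sections~\ref{sec:hypaf} and~\ref{sec:setaf} extract axioms from
HYPAFs and from SETAFs, respectively.

\subsection{Simulating Rules via HYPAFs and SETAFs}\label{sec:upper}

In a SETAF, a conflict must be directed at one of its facts, and every extension
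containing that fact has to answer it. This is not always possible.

\begin{example}\label{ex:counter}
Let $D=\{f_1,f_2,f_3\}$ with $f_i=U_i(a)$. Consider the DC
$\forall x\,\neg(U_1(x)\land U_2(x)\land U_3(x))$ and the LTGDs
$U_2(x)\to U_3(x)$ and $U_3(x)\to U_2(x)$. The repairs are $\{f_1\}$ and
$\{f_2,f_3\}$. The SETAF of~\cite[Definition~17]{MVBN26} contains the attack
$(\{f_2,f_3\},f_1)$. Its attacks on $f_2$ and $f_3$ come from auxiliary arguments
and from the sets $\{f_1,f_3\}$ and $\{f_1,f_2\}$. Hence the repair $\{f_1\}$ is
not admissible, contrary to~\cite[Theorem~18]{MVBN26}.
\end{example}

The next definition isolates what is missing.

\begin{definition}\label{def:marked}
A \emph{system of marked DCs} is a set $\Delta$ of pairs $(B,f)$, with $B$ a
database and $f$ a fact, that is closed under renaming and finite up to renaming. A
database $S$ \emph{excludes} $f$ if $(B,f)\in\Delta$ for some $B\subseteq S$. It
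\emph{satisfies} $\Delta$ if it excludes none of its own facts. The system is
\emph{self-defending in} $\K$ if, for all $(B,f)\in\Delta$ and all $S\in\K$ with
$f\in S$, the database $S$ excludes some fact of $B$.
\end{definition}

Thus $\Delta$ is a finite set of DCs, each with a distinguished atom. Binary DCs
give a system that is self-defending in every class. For each violating set
$\{f,g\}$, possibly with $f=g$, take both $(\{f\},g)$ and $(\{g\},f)$. There are
other self-defending systems.

\begin{example}\label{ex:two}
Let $\K$ state that whoever has a mentor has exactly two. It is defined by the LAV
rule $U(x,y)\to\exists z\,(U(x,z)\land z\neq y)$ and the pairs
$(\{U(a,d_1),U(a,d_2)\},U(a,d_3))$ with $d_1,d_2,d_3$ distinct. A member of $\K$
containing $U(a,d_3)$ has one further mentor for $a$, so it excludes $U(a,d_1)$ or
$U(a,d_2)$. The system is therefore self-defending. Binary DCs and LAV rules cannot
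define $\K$, because any two of these three facts form a member of $\K$ while all
three do not.
\end{example}

A \emph{match} of a rule in $D$ is an assignment $\mu$ of $\mathbf x$ that satisfies
$\beta$ and has $\mu(\varphi)\subseteq D$. A \emph{witness} for $\mu$ is a set
$\mu'(\psi_i)\subseteq D$, where $\mu'$ extends $\mu$ and satisfies $\beta_i$.

\begin{definition}\label{def:construction}
Let $\Lambda$ be a finite set of rules and $\Delta$ a system of marked DCs. The
framework generated by a database $D$ has as arguments the facts of $D$, and one
argument $z_{\lambda,\mu}$ for each $\lambda\in\Lambda$ and each match $\mu$ of
$\lambda$ in $D$. Its attacks are
\begin{itemize}
\item $(\{z\},\{z\})$, $(\{z\},\mu(\varphi))$ and $(W,\{z\})$, where
$z=z_{\lambda,\mu}$, $\varphi$ is the body of $\lambda$, and $W$ is any witness for
$\mu$;
\item $(B,\{f\})$ for each $(B,f)\in\Delta$ with $B\cup\{f\}\subseteq D$.
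\end{itemize}
\end{definition}

\begin{proposition}\label{prop:upper}
Suppose that $\Lambda$ and $\Delta$ define $\K$ and that $\Delta$ is self-defending
in $\K$. Then the admissible sets of the framework generated by $D$ are exactly the
subsets of $D$ that belong to $\K$. Hence Definition~\ref{def:construction} gives a
symmetric translation of $\K$ that is computable in polynomial time.
\end{proposition}

\begin{proof}
Let $S$ be admissible. Being conflict-free, it contains no auxiliary argument and
satisfies $\Delta$. For every match $\mu$ of a rule $\lambda$ in $S$, the set $S$
attacks $\{z_{\lambda,\mu}\}$, so it contains a witness for $\mu$. Thus $S\in\K$.

Conversely, let $S\subseteq D$ belong to $\K$. It is conflict-free since it
satisfies $\Delta$. An attack by an auxiliary argument is answered by a witness. An
attack $(B,\{f\})$ with $f\in S$ is answered because $S$ excludes a fact of
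$B\subseteq D$.

The construction commutes with renaming. It takes polynomial time because the rules
and the pairs in $\Delta$ have bounded size.
\end{proof}

\begin{corollary}\label{cor:upper}
Every finite set of rules is HYPAF-translatable. A constraint defined by finitely
many LAV rules and a system of marked DCs that is self-defending in it is
SETAF-translatable. The latter applies to every finite set of binary DCs and LTGDs.
\end{corollary}

\begin{proof}
For the first claim, take $\Delta=\emptyset$ and add the keys and foreign keys to
$\Lambda$. For the second, add the foreign keys to $\Lambda$ and the keys, marked in
both directions, to $\Delta$. The enlarged system is self-defending in $\K+\Gamma$,
and all heads are singletons.
\end{proof}

\subsection{Hiding a Database via Keys and Foreign Keys}\label{sec:hide}

All our lower bounds use one set of keys and foreign keys, which depends only on the
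schema.

\begin{definition}\label{def:gamma}
Extend $\tau$ by a ternary relation $G$ and, for each $U\in\tau$ of arity $a$, by a
relation $U^+$ of arity $a+1$. The set $\Gamma_\tau$ consists of
\begin{itemize}
\item the keys $G[1]$, $G[2]$ and $U^+[1,\dots,a]$;
\item the foreign keys $G[3]\subseteq G[1]$, \
$U[1,\dots,a]\subseteq U^+[1,\dots,a]$ \ and \ $U^+[a+1]\subseteq G[1]$.
\end{itemize}
For $f=U(\mathbf d)$ we write $\link(f,u)$ for the fact $U^+(\mathbf d,u)$.
\end{definition}

So a $\tau$-fact can be kept only together with a link, and the link must point to
the first attribute of a $G$-fact.

For the rest of Section~3, fix a constraint $\K$ over $\tau$ and a symmetric
polynomial translation of $\K+\Gamma_\tau$ with exponent $c$. Let $r$ be the largest
arity in $\tau$, and put
\begin{gather*}
k=c(r+2)+1,\qquad b=2|\tau|k^r+2k,\qquad p_0=k,\qquad p_{i+1}=p_i+k(p_i+1)^k,\\
p=p_k,\qquad L=p+1,\qquad q=b+|\tau|p^r.
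\end{gather*}
It is essential that these numbers do not depend on the parameter $m$ below.

\paragraph{The test databases}
For $m\geq1$ let $N=m+2b+p$. Let $I$ be a set of $n$ constants, called
\emph{indices}, and let $\Phi$ be the set of all $\tau$-facts over $I$. We use
further, pairwise distinct constants as \emph{nodes}, arranged in layers:
\begin{gather*}
V_0=\{o_1,\dots,o_N\},\qquad V_j=\{j\}\times I\quad(1\leq j\leq L),\\
V_{L+1}=(\{L+1\}\times I)\cup\{\langle f\rangle\mid f\in\Phi\}.
\end{gather*}
The \emph{edge} from $u\in V_j$ to $v\in V_{j+1}$ is the fact $G(v,u,v)$ if $j=0$,
and $G(v,u,u)$ otherwise. The database $D_m$ consists of all edges, all
$f\in\Phi$, and the facts $\link(f,\langle f\rangle)$ for $f\in\Phi$. A set of edges
satisfies $\Gamma_\tau$ exactly if it forms node-disjoint paths starting in $V_0$.
Let $\F_m$ be the framework assigned to $D_m$.

We use the following consequence of~\cite[Theorem~5.2B]{DM96}.
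\begin{quote}
$(\ast)$\quad For fixed $k$ and all sufficiently large $n=|I|$, every subgroup of
$\Sym(I)$ of index less than $\binom nk$ contains all even permutations that fix
some set $X\subseteq I$ with $|X|<k$ pointwise.
\end{quote}
Given $m$, we choose $n$ so large that $(\ast)$ applies and
\[
|D_m|\leq n^{r+2},\qquad n^{k-1}<\tbinom nk,\qquad n\geq10\,(N(L+r)+k).
\]
The first inequality can be met since $|D_m|=O(n^{r+1})$ for fixed $m$. The last
one provides all the unused indices that we pick below. Note that $\F_m$ has at most
$n^{k-1}$ attacks.

A permutation $\pi\in\Sym(I)$ acts on the nodes by fixing $V_0$ and sending $(j,v)$
to $(j,\pi v)$ and $\langle f\rangle$ to $\langle\pi f\rangle$. This is a renaming
that maps $D_m$ onto itself. For $Z\subseteq D_m$, let $\ind(Z)$ be the set of
indices occurring in $Z$, directly or inside the name of a node. For $Y\subseteq I$,
we extend our earlier notation and let $Z[Y]$ be the set of facts of $Z$ all of whose
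indices lie in $Y$.

\begin{definition}\label{def:encoding}
A \emph{strand} with \emph{route} $v_1,\dots,v_L\in I$ and \emph{label} $f\in\Phi$
consists of the edges of a path $o_i,(1,v_1),\dots,(L,v_L),\langle f\rangle$,
together with $\link(f,\langle f\rangle)$ and $f$. A \emph{blank} strand has no
label and consists of the edges of a path $o_i,(1,v_1),\dots,(L,v_L),(L+1,v_L)$.

An \emph{encoding} of $S\subseteq\Phi$ is a union $E$ of $N$ strands, one starting at
each $o_i$, such that
\begin{itemize}
\item every fact of $S$ labels exactly one strand, and all other strands are blank;
\item the $NL$ route indices are pairwise distinct and lie outside $\dom(S)$.
\end{itemize}
For $Z\subseteq E$, let $\lab_E(Z)$ be the set of labels of the strands that meet
$Z$.
\end{definition}

The strands of $E$ are pairwise disjoint, and $|\ind(E)|\leq N(L+r)$. For
$\pi\in\Sym(I)$, the set $\pi E$ is an encoding of $\pi S$. Every $\tau$-database
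with at most $m$ facts has a renamed copy with an encoding in $D_m$.

We will often \emph{relabel} an encoding. Suppose that $Z\subseteq E$ has at most
$2b$ facts and that $M\supseteq\lab_E(Z)$ is a $\tau$-database with at most $m$
facts. Rename the constants of $M$ outside $\dom(\lab_E(Z))$ to indices outside
$\ind(E)$. Keep all routes, keep the strands that meet $Z$, and reassign the labels
of the other strands. Since $N\geq m+2b$, we obtain an encoding of the renamed $M$
that contains $Z$.

\begin{lemma}\label{lem:encoding}
An encoding of $S$ is admissible in $\F_m$ if and only if $S\in\K$.
\end{lemma}

\begin{proof}
An encoding $E$ satisfies $\Gamma_\tau$. Let $E\subseteq E^*\subseteq D_m$ with
$E^*\models\Gamma_\tau$. We show by induction on $j$ that every edge of $E^*$ leaving
a node $u\in V_j$ belongs to $E$. If $j=0$, then $u$ lies on a strand of $E$. If
$j>0$, the foreign key on $G$ provides an edge of $E^*$ entering $u$, and by
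induction $u$ again lies on a strand of $E$. In both cases $E$ has an edge leaving
$u$, and the key $G[2]$ allows no other. The remaining foreign keys now show that
$E^*$ has no additional links or $\tau$-facts. Hence $E^*=E$.

If $S\in\K$, then $E$ is therefore a repair, and so it is admissible. If $E$ is
admissible, it lies in a preferred extension. That extension is a repair and thus
equals $E$, which gives $S\in\K$.
\end{proof}

For a tail $T$ of $\F_m$, let $\W(T)$ be the family of all $T'\subseteq D_m$ such
that $(T',H')$ is an attack for some $H'\subseteq T$. A subset of $D_m$ attacks $T$
exactly if it includes a member of $\W(T)$.

\begin{lemma}\label{lem:support}
\begin{enumerate}
\item For every tail $T$ there is $X\subseteq I$ with $|X|<k$ such that $\W(T)$ is
invariant under all even permutations fixing $X$ pointwise.
\item If a tail or head $Z$ is contained in an encoding, then $|\ind(Z)|<k$ and
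$|Z|\leq b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\alpha$ is an automorphism of $\F_m$ extending $\pi\in\Sym(I)$, then
$\pi\W(T)=\W(\alpha T)$, and $\alpha T$ is a tail. So the orbit of $\W(T)$ has at
most $n^{k-1}$ elements, and $(\ast)$ applies to its stabilizer.

(2) The orbit of $Z$ also has at most $n^{k-1}$ elements. Let $X$ be the set that
$(\ast)$ gives for its stabilizer. The even permutations fixing $X$ are transitive
on $I\setminus X$. If $\ind(Z)$ met $I\setminus X$, it would contain all of
$I\setminus X$, which is too large for an encoding. Hence $\ind(Z)\subseteq X$, and
$Z$ has at most $2|\tau|k^r$ links and $\tau$-facts. Every edge of an encoding
contains a route index, and each route index occurs in two edges. So $Z$ has at most
$2k$ edges.
\end{proof}

\subsection{Recovering Rules from HYPAFs}\label{sec:hypaf}

Let $\Lambda_{h,s}$ be the set of all rules over $\tau$ that hold throughout $\K$,
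have at most $h$ body atoms, and have at most $s$ atoms in each disjunct. This set is
finite up to equivalence. The members of $\Lambda_{h,0}$ are DCs.

\begin{lemma}\label{lem:local}
Let $S\models\Lambda_{h,s}$ and $B\subseteq S$ with $|B|\leq h$. Then there is
$M\in\K$ with $B\subseteq M$ such that every $W$ with $B\subseteq W\subseteq M$ and
$|W|\leq s$ is mapped into $S$ by an injection that fixes $\dom(B)$ pointwise.
\end{lemma}

\begin{proof}
For $B=\emptyset$ take $M=\emptyset$. Otherwise, form a rule whose body is $B$, with
the constants read as variables that are required to be pairwise distinct. Consider
all $W\supseteq B$ with $|W|\leq s$ that have no injection into $S$ as in the
statement. Up to renamings fixing $\dom(B)$ there are finitely many. For each, add a
disjunct asserting that the match extends to an injective copy of $W$. The database
$S$ violates this rule, so the rule is not in $\Lambda_{h,s}$. Hence some $M\in\K$
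violates it. After renaming $M$, the violated match is $B$ itself, and $M$ is as
required.
\end{proof}

Different copies of an encoding may answer the same attack with different facts. The
next lemma shows that a bounded part of the encoding suffices for all copies.

\begin{lemma}\label{lem:bounded}
Let $E$ be an encoding, $T$ a tail, and $J\subseteq\ind(E)$ with $|J|<k$. Let $\Pi$
be the group of permutations of $I$ that fix $J$ pointwise. If $\pi E$ attacks $T$
for all $\pi\in\Pi$, then there is $Y\subseteq I$ with $|Y|\leq p$ such that
$\pi(E[Y])$ attacks $T$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Take $X$ from Lemma~\ref{lem:support}(1). The \emph{type} of $\pi\in\Pi$ over a set
$Y$ is the restriction of $\pi$ to $Y\cap\pi^{-1}(X)$. There are at most $(|Y|+1)^k$
types over $Y$.

We define sets $J=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_k\subseteq\ind(E)$. For
every type $\eta$ over $Y_i$ that occurs, choose $\pi_\eta\in\Pi$ of type $\eta$ that
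maps no element of $\ind(E)\setminus Y_i$ into $X$. To obtain it, start with any
permutation of type $\eta$ and exchange the offending indices with indices outside
$\ind(E)$ that are not mapped into $X$. By assumption there is $W_\eta\subseteq E$
with $\pi_\eta W_\eta\in\W(T)$. Lemma~\ref{lem:support}(2) gives
$|\ind(W_\eta)|<k$. Let $Y_{i+1}=Y_i\cup\bigcup_\eta\ind(W_\eta)$. Then
$|Y_i|\leq p_i$ for all $i$, and we put $Y=Y_k$.

Let $\pi\in\Pi$. Since $|\pi^{-1}(X)|<k$, there is $i<k$ such that $\pi^{-1}(X)$
misses $Y_{i+1}\setminus Y_i$. Let $\eta$ be the type of $\pi$ over $Y_i$. Then $\pi$
and $\pi_\eta$ map the same elements of $\ind(W_\eta)$ into $X$, and they agree on
these elements. So there is an even permutation $\sigma$ that fixes $X$ pointwise
and satisfies $\sigma\pi_\eta=\pi$ on $\ind(W_\eta)$. It follows that
$\pi W_\eta\in\W(T)$, and $W_\eta\subseteq E[Y]$.
\end{proof}

We can now prove the central lemma. The routes are longer than this bounded part,
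which therefore cannot connect the start of a strand with its label.

\begin{lemma}\label{lem:defense}
Let $h\leq b$ be such that, for all $m$, every head of $\F_m$ contained in an
encoding has at most $h$ facts. Let $S\models\Lambda_{h,q}$. Then, for all
sufficiently large $m$, every encoding of a renamed copy of $S$ defends itself in
$\F_m$.
\end{lemma}

\begin{proof}
For each $B\subseteq S$ with $|B|\leq h$, fix $M_B$ by Lemma~\ref{lem:local}. Let $m$
be at least $|S|$ and at least every $|M_B|$. We identify $S$ with its copy. Let $E$
be an encoding of $S$, and let $v_{i,1},\dots,v_{i,L}$ be the route of the strand
starting at $o_i$, which we call strand $i$.

Let $(T,H)$ be an attack with $H\subseteq E$. Put $B=\lab_E(H)$ and $J=\ind(H)$, so
that $|B|\leq h$ and $|J|<k$. Relabel $E$ to an encoding $E'\supseteq H$ of a copy
$M$ of $M_B$. If $\pi$ fixes $J$ pointwise, then $\pi E'$ contains $H$ and is
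admissible by Lemma~\ref{lem:encoding}, so it attacks $T$. Let $Y$ be the set that
Lemma~\ref{lem:bounded} provides for $E'$. To show that $E$ attacks $T$, it suffices
to find $\pi$ that fixes $J$ pointwise and satisfies $\pi(E'[Y])\subseteq E$.

The set $W=B\cup M[Y]$ has at most $q$ facts. Hence an injection $\gamma$ on
$\dom(W)$ fixes $\dom(B)$ and maps $W$ into $S$. Choose a permutation $\rho$ of
$\{1,\dots,N\}$ with the following properties.
\begin{enumerate}
\item If strand $i$ meets $H$, then $\rho(i)=i$.
\item If strand $i$ of $E'$ has label $f\in W$, then strand $\rho(i)$ of $E$ has
label $\gamma(f)$.
\item If strand $i$ of $E'$ is blank and $v_{i,L}\in Y$, then strand $\rho(i)$ of
$E$ is blank.
\end{enumerate}
These demands are compatible. The strands meeting $H$ are the same in $E$ and $E'$.
The map $\gamma$ fixes the facts of $B$ and sends $W\setminus B$ injectively into
$S\setminus B$. Finally, (3) concerns at most $p$ strands, and $E$ has at least
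$N-m-b\geq p$ blank strands that miss $H$.

Since $L>|Y|$, there is a layer $j^*\in\{1,\dots,L\}$ with $v_{i,j^*}\notin Y$ for
all $i$. Define
\[
\pi(v_{i,j})=
\begin{cases}
v_{i,j}&\text{if }j\leq j^*,\\
v_{\rho(i),j}&\text{if }j>j^*,
\end{cases}
\qquad\qquad \pi(u)=\gamma(u)\quad\text{for }u\in\dom(W).
\]
Both $\dom(W)$ and $\dom(S)$ avoid the route indices, so this map is injective and
extends to a permutation of $I$. It fixes $J$, because $J$ consists of elements of
$\dom(B)$ and of route indices of strands meeting $H$.

No edge of $E'[Y]$ touches layer $j^*$. The edges below that layer are fixed by $\pi$
and belong to $E$. An edge of strand $i$ above that layer is mapped to the
corresponding edge of strand $\rho(i)$ of $E$. For edges between layers up to $L$
this is immediate. For the last edge of a blank strand it follows from (3). For an
edge into $\langle f\rangle$ it follows from (2), since then $f\in M[Y]$. The links
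and $\tau$-facts of $E'[Y]$ are mapped into $E$ because $\gamma(M[Y])\subseteq S$.
Thus $\pi(E'[Y])\subseteq E$.
\end{proof}

\begin{theorem}\label{thm:hypaf}
For every constraint $\K$ over $\tau$, the following are equivalent.
\begin{enumerate}
\item $\K$ is HYPAF-translatable.
\item $\K+\Gamma_\tau$ has a symmetric polynomial translation.
\item $\K$ is defined by a finite set of rules.
\end{enumerate}
Moreover, if the frameworks in (2) have width at most $w\geq1$, then $\K$ is defined
by finitely many DCs and rules with at most $w$ body atoms.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:upper} gives (3)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is
trivial. Assume (2). Let $h=\min(w,b)$ if the width is bounded by $w$, and $h=b$
otherwise. By Lemma~\ref{lem:support}(2), this $h$ meets the hypothesis of
Lemma~\ref{lem:defense}. We claim that $\Lambda_{h,q}\cup\Lambda_{2b,0}$ defines
$\K$. Every member of $\K$ satisfies these rules.

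Conversely, let $S$ satisfy them. By Lemma~\ref{lem:local}, every subset of $S$ with
at most $2b$ facts lies in a member of $\K$. Fix one such member for each subset.
Choose $m$ at least $|S|$, at least the sizes of these members, and large enough for
Lemma~\ref{lem:defense}. Let $E$ be an encoding of a copy of $S$. Then $E$ defends
itself.

Suppose that $T\cup H\subseteq E$ for some attack $(T,H)$. Then $|T\cup H|\leq2b$ by
Lemma~\ref{lem:support}(2). Relabeling gives an encoding of a member of $\K$ that
contains $T\cup H$, which contradicts Lemma~\ref{lem:encoding}. So $E$ is
conflict-free and hence admissible. By Lemma~\ref{lem:encoding}, $S\in\K$.
\end{proof}

In particular, no property that fails to be first-order definable, such as
acyclicity of a binary relation, is HYPAF-translatable. The theorem also shows that
no fixed width suffices for full TGDs.

\begin{corollary}\label{cor:width}
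Let $w\geq1$, and let $\K$ be defined by $U_0(x)\land\dots\land U_w(x)\to U(x)$. Then
$\K+\Gamma_\tau$ has a symmetric polynomial translation of width at most $w+1$, but
none of width at most $w$.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper} with $\Delta=\emptyset$. For the
lower bound, let $S=\{U_0(a),\dots,U_w(a)\}\notin\K$. Since $S$ is extendable, it
satisfies every DC that holds in $\K$. Since all its proper subsets belong to $\K$,
it satisfies every rule with at most $w$ body atoms that holds in $\K$. Now apply the
last part of Theorem~\ref{thm:hypaf}.
\end{proof}

\subsection{Recovering Rules from SETAFs}\label{sec:setaf}

Suppose now that the fixed translation produces SETAFs. Theorem~\ref{thm:hypaf}
yields an axiomatization by LAV rules and DCs. It remains to make the DCs
self-defending. The obstacle is that an attack might be answered through a conflict
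between edges, which would say nothing about $\K$. The following lemma finds an
answer that is directed at a labeled strand. An attack $(T,e)$ lies \emph{inside} an
encoding $E$ if $T\cup\{e\}\subseteq E$.

\begin{lemma}\label{lem:counter}
Let $(T,e)$ be an attack of $\F_m$ inside an encoding $E$. Let $M\subseteq\Phi$ be a
member of $\K$ with $|M|\leq m$ such that $\dom(M)$ avoids the route indices of $E$
and $\lab_E(\{e\})\subseteq M$. Then there are $g\in\lab_E(T)\setminus M$ and an
attack $(T',t)$ inside an encoding $E''$ of $M\cup\{g\}$ such that
\[
\lab_{E''}(T')\subseteq M\qquad\text{and}\qquad\lab_{E''}(\{t\})=\{g\}.
\]
\end{lemma}

\begin{proof}
Since $|\ind(T)|<k\leq L$, there is a layer $j^*\in\{1,\dots,L\}$ that no edge of $T$
touches. Call a strand of $E$ \emph{foreign} if it meets $T$ and has a label outside
$M$. The strand of $e$ is not foreign. We change $E$ into an encoding $E'$ of $M$ as
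follows.
\begin{itemize}
\item Keep the strand of $e$ and all non-foreign strands that meet $T$.
\item Make every foreign strand blank, and replace its route indices in the layers
$j\geq j^*$ by distinct indices outside $\ind(E)\cup\dom(M)$.
\item Use the remaining strands, of which there are at least $N-b-1\geq m$, for the
facts of $M$ that are not yet labels, and leave the rest blank.
\end{itemize}
The set $E'$ is admissible and contains $e$. So there is an attack $(T',t)$ with
$T'\subseteq E'$ and $t\in T$. As $E'$ is conflict-free, $t\notin E'$. Hence $t$
belongs to a foreign strand of $E$, say with label $g$. Moreover, $t$ is an edge
above layer $j^*$, or the link of $g$, or $g$ itself.

We have $|T'|\leq b$, and $E'$ has at least $N-m>b$ blank strands. Pick a blank
strand that misses $T'$. Keep its route below layer $j^*$. From layer $j^*$ on, give
it the route that the strand of $t$ has in $E$, and label it $g$. These route indices
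do not occur in $E'$, so the result is an encoding $E''$ of $M\cup\{g\}$. The
modified strand contains $t$, and $T'$ lies in the unmodified strands.
\end{proof}

\begin{theorem}\label{thm:setaf}
For every constraint $\K$ over $\tau$, the following are equivalent.
\begin{enumerate}
\item $\K$ is SETAF-translatable.
\item $\K+\Gamma_\tau$ has a symmetric polynomial translation to SETAFs.
\item $\K$ is defined by finitely many LAV rules together with a system of marked DCs
that is self-defending in $\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:upper}, only (2)$\Rightarrow$(3) needs a proof. Call a
$\tau$-fact $f$ \emph{viable} if $\{f\}$ is extendable, and call an encoding viable
if all its labels are. There are finitely many facts up to renaming. So there is
$m_0\geq1$ such that every viable fact lies in a member of $\K$ with at most $m_0$
facts. We consider only $m\geq m_0$.

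\emph{The marked DCs.} Let $(T,e)$ be an attack inside a viable encoding $E$. Then
the strand of $e$ is not blank. Otherwise, Lemma~\ref{lem:counter} with
$M=\emptyset$ gives an attack inside an encoding of $\{g\}$ with $g$ viable.
Relabeling places this attack inside an encoding of a member of $\K$, which
contradicts Lemma~\ref{lem:encoding}. If $f$ is the label of the strand of $e$, we
call $(\lab_E(T),f)$ a \emph{trace} of $\F_m$.

Let $\Delta_m$ consist of all renamings of traces of $\F_m$, together with the pairs
$(\{f\},f)$ for all non-viable $f$. Every pair $(B,f)\in\Delta_m$ has $|B|\leq b$. So
$\Delta_m$ is a system of marked DCs, and there are only finitely many possibilities
for it. Fix a system $\Delta$ that equals $\Delta_m$ for infinitely many $m$. From
now on we use only these $m$.

\emph{Members of $\K$ satisfy $\Delta$.} Suppose that $(B,f)\in\Delta$ and
$B\cup\{f\}\subseteq M\in\K$. Take $m\geq|M|$. The fact $f$ is viable, so after a
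renaming $(B,f)$ is the trace of an attack $(T,e)$ inside an encoding in $D_m$.
Relabeling gives an encoding of a copy of $M$ that contains $T\cup\{e\}$. This
contradicts Lemma~\ref{lem:encoding}.

\emph{$\Delta$ is self-defending in $\K$.} Let $(B,f)\in\Delta$ and $f\in M\in\K$,
and take $m\geq|M|$. After renaming $B$, $f$ and $M$ together, $(B,f)$ is the trace
of an attack inside a viable encoding $E$, and the constants of $M$ outside
$\dom(B\cup\{f\})$ are indices outside $\ind(E)$. Lemma~\ref{lem:counter} yields
$g\in B$ and an attack inside an encoding of $M\cup\{g\}$. This encoding is viable,
and the trace of the attack is $(B',g)$ for some $B'\subseteq M$. Thus $M$ excludes
$g\in B$.

\emph{$\Lambda_{1,q}$ and $\Delta$ define $\K$.} Let $S$ satisfy both. Then all facts
of $S$ are viable. Take $m\geq|S|$ large enough for Lemma~\ref{lem:defense} with
$h=1$, and let $E$ be an encoding of a copy of $S$. Then $E$ defends itself. The
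trace of an attack inside $E$ would show that $S$ excludes one of its own facts, so
$E$ is conflict-free. By Lemma~\ref{lem:encoding}, $S\in\K$.
\end{proof}

\section{The Case of Standard ICs}

We now drop the symmetry requirement. The first subsection proves an exponential
lower bound for every constraint that lacks the property below. The second shows
that this property is also sufficient for UCs and for disjunctive TGDs.

\begin{definition}[\cite{DFW19}]\label{def:sensitive}
A constraint $\K$ is \emph{set-conflict-sensitive}, or \emph{sensitive} for short, if
for all $P,Q\in\K$ with $P\cup Q\notin\K$ there is $g\in Q$ such that $P\cup\{g\}$ is
not extendable.
\end{definition}

The DC of Example~\ref{ex:counter} is not sensitive, as $P=\{f_1\}$ and
$Q=\{f_2,f_3\}$ show. Neither is the TGD $U_1(x)\land U_2(x)\to U_3(x)$, as
$P=\{f_1\}$ and $Q=\{f_2\}$ show.

\subsection{An Exponential Lower Bound for SETAFs}

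We need the standard fact that two distinct preferred extensions of a SETAF attack
each other. Their union defends itself but is not admissible, so it contains an
attack $(T,e)$. An extension containing $e$ attacks a member of $T$, and by
conflict-freeness this member lies in the other extension. The other extension
defends itself and therefore attacks the first.

\begin{theorem}\label{thm:lower}
Let $\K$ be a constraint over $\tau$ that is not sensitive. For every $n\geq1$ there
is a database $D$ with $O(n)$ facts such that every SETAF having all repairs of $D$
under $\K+\Gamma_\tau$ among its preferred extensions has at least $2^{n-1}$ attacks.
\end{theorem}

\begin{proof}
Fix $P,Q\in\K$ with $P\cup Q\notin\K$ and, for every $g\in Q$, a database
$M_g\in\K$ with $P\cup\{g\}\subseteq M_g$. Let $M^*=\bigcup_{g\in Q}M_g$, which
includes $P\cup Q$. We use new constants $\cexit$, $\cstop$ and $a_i^0,a_i^1,w_i$ for
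$0\leq i\leq2n+1$. The database $D$ contains $M^*$ and, for all $u,v\in\{0,1\}$, the
following facts:
\[
\begin{array}{lll}
\text{root} & \sigma_0=G(a_0^0,w_0,a_0^0),&\\
\text{steps} & G(a_i^v,w_i,a_{i-1}^u) & (1\leq i\leq2n+1),\\
\text{exits} & G(\cexit,w_i,a_{i-1}^u) & (1\leq i\leq n),\\
\text{stops} & G(\cstop,w_i,a_{i-1}^u) & (n<i\leq2n),\\
\text{bypasses} & G(a_i^v,a_i^v,\cexit) & (1\leq i\leq2n).
\end{array}
\]
It also contains one link for each $f\in M^*$. This link is $\link(f,a_0^0)$ if
$f\in P$, $\link(f,a_{2n+1}^0)$ if $f\in Q\setminus P$, and $\link(f,\cexit)$
otherwise. Intuitively, a complete chain of steps permits $P\cup Q$, a chain ending
in a stop permits only $P$, and an exit permits all of $M^*$.

Suppose that a SETAF as in the statement has fewer than $2^{n-1}$ attacks. For
$x\in\{0,1\}^{2n}$, put $x_0=x_{2n+1}=0$ and
$\sigma_i=G(a_i^{x_i},w_i,a_{i-1}^{x_{i-1}})$ for $1\leq i\leq2n+1$. A tail
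\emph{exposes} $x$ if it satisfies the key $G[2]$ and includes
$\{\sigma_1,\dots,\sigma_n\}$ or $\{\sigma_{n+1},\dots,\sigma_{2n}\}$. In the first
case the tail determines $x_1,\dots,x_n$, and in the second it determines
$x_{n+1},\dots,x_{2n}$. So each tail exposes at most $2^{n+1}$ strings, and we can fix
an $x$ that no tail exposes.

\emph{An attack on $P$.} Let $Z$ consist of $\sigma_0,\dots,\sigma_{2n+1}$ and the
links of $P\cup Q$. A consistent superset of $Z$ in $D$ has no further step, stop or
exit, by the key $G[2]$. Hence it has no bypass, no further link, and no $\tau$-fact
outside $P\cup Q$. Let $P'\supseteq P$ and $Q'\supseteq Q$ be maximal among the
subsets of $P\cup Q$ that belong to $\K$. Then $Z\cup P'$ and $Z\cup Q'$ are repairs,
and they differ because $P\cup Q\notin\K$. So there is an attack $(T,f)$ with
$T\subseteq Z\cup Q'$ and $f\in Z\cup P'$. By conflict-freeness,
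$f\in P'\setminus Q'\subseteq P$. Since $T$ does not expose $x$, there is $i$ with
$n<i\leq2n$ and $\sigma_i\notin T$.

\emph{A repair that must answer it.} Let $Z'$ consist of
$\sigma_0,\dots,\sigma_{i-1}$, the stop $G(\cstop,w_i,a_{i-1}^{x_{i-1}})$, and the
links of $P$. The set $Z'\cup P$ is consistent, and we claim that it is a repair. In
a consistent superset, the values $w_0,\dots,w_i$ are already taken, so there is no
exit and hence no bypass. Any further $G$-fact has second attribute $w_j$ with $j>i$.
For the least such $j$, the foreign key requires a step with second attribute
$w_{j-1}$, and there is none. So no $G$-fact can be added, and therefore no link or
$\tau$-fact can be added either.

The repair $Z'\cup P$ is admissible and contains $f$. Hence there is an attack
$(T',t)$ with $T'\subseteq Z'\cup P$ and $t\in T\setminus(Z'\cup P)$. Since $T'$ does
not expose $x$, there is $\ell$ with $1\leq\ell\leq n$ and $\sigma_\ell\notin T'$.

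\emph{A repair that contains the answer.} Obtain $Z^*$ from
$(Z\cup Z')\setminus\{\sigma_\ell,\sigma_i\}$ by adding all links and the facts
\[
G(\cexit,w_\ell,a_{\ell-1}^{x_{\ell-1}}),\qquad
G(a_\ell^{x_\ell},a_\ell^{x_\ell},\cexit),\qquad
G(a_i^{x_i},a_i^{x_i},\cexit).
\]
The first attributes of the $G$-facts in $Z^*$ are $\cexit$, $\cstop$ and all
$a_j^{x_j}$, each occurring once. The second attributes are pairwise distinct, and
every referenced value is present. So $Z^*\cup M$ is consistent for every $M\in\K$
with $M\subseteq M^*$.

Neither $\sigma_\ell$ nor $\sigma_i$ belongs to $T'$. Also $t\neq\sigma_i$ since
$t\in T$, and $t\neq\sigma_\ell$ since $t\notin Z'$. Thus either $t\in Z^*$, and we
put $M=P$, or $t\in Q$, and we put $M=M_t$. In both cases $T'\cup\{t\}$ lies in
$Z^*\cup M$ and hence in a repair. That repair is not conflict-free, a contradiction.
\end{proof}

\subsection{A Dichotomy for UCs and Disjunctive TGDs}

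\begin{theorem}\label{thm:dichotomy}
Let $\K$ be defined over $\tau$ by a finite set of UCs or by a finite set of
disjunctive TGDs. If $\K$ is sensitive, then it is SETAF-translatable. Otherwise,
every translation of $\K+\Gamma_\tau$ to SETAFs, symmetric or not, needs
$2^{\Omega(|D|)}$ attacks on an infinite family of databases $D$. Moreover:
\begin{enumerate}
\item Sensitivity of a finite set of UCs is decidable.
\item A finite set of DCs is sensitive iff it is equivalent to finitely many binary
DCs.
\item A finite set of disjunctive TGDs is sensitive iff it is equivalent to finitely
many LAV rules.
\item A finite set of TGDs is sensitive iff it is equivalent to finitely many LTGDs.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. We prove the other claims class by class.

\emph{UCs.} Let $d$ bound the arities and the number of variables in each UC. If
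$S\in\K$, then $S[Y]\in\K$ for every $Y$. Conversely, $S\in\K$ whenever $S[Y]\in\K$
for all $Y$ with $|Y|\leq d$.

Suppose that $\K$ is sensitive. Let $\Lambda$ express that every fact $f$ of a
database $S$ belongs to a member of $\K$ included in $S[\dom(\{f\})]$. This takes one
LAV rule for each fact up to renaming. Let $\Delta$ consist of the pairs $(B,f)$ such
that $B\in\K$, $|\dom(B\cup\{f\})|\leq d$, and $B\cup\{f\}$ is not extendable.
Members of $\K$ satisfy $\Lambda$ and $\Delta$.

Let $S$ satisfy $\Lambda$ and $\Delta$, and let $|Y|\leq d$. By $\Lambda$, the set
$S[Y]$ is a union of members of $\K$. If $P,Q\subseteq S[Y]$ are members of $\K$, so
is $P\cup Q$. Otherwise sensitivity gives $(P,g)\in\Delta$ for some $g\in Q$, and $S$
violates $\Delta$. By induction $S[Y]\in\K$, and hence $S\in\K$.

To see that $\Delta$ is self-defending, let $(B,f)\in\Delta$ and $f\in S\in\K$. Put
$Y=\dom(B\cup\{f\})$. Both $S[Y]$ and $B$ belong to $\K$, but their union includes
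$B\cup\{f\}$ and so does not. Sensitivity gives $g\in B$ with $(S[Y],g)\in\Delta$. By
Corollary~\ref{cor:upper}, $\K$ is SETAF-translatable.

For (1), suppose that $P,Q\in\K$ and $P\cup Q\notin\K$. Then
$P[Y]\cup Q[Y]\notin\K$ for some $Y$ with $|Y|=d$. If $P[Y]\cup\{g\}$ is not
extendable, neither is $P\cup\{g\}$. Also, a database over $Y$ is extendable iff it
lies in a member of $\K$ over $Y$. So sensitivity can be tested on the finitely many
databases over a fixed set of $d$ constants.

\emph{DCs.} Here $\K$ is closed under subsets. If some minimal non-member $C$ has at
least three facts, pick $f\in C$. Then $P=\{f\}$ and $Q=C\setminus\{f\}$ refute
sensitivity. Otherwise, forbidding the minimal non-members defines $\K$ by finitely
many binary DCs. Conversely, if $P$ and $Q$ satisfy a set of binary DCs and $P\cup Q$
does not, then a violation consists of one fact of $P$ and one of $Q$. This proves
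(2).

\emph{Disjunctive TGDs.} Every database is extendable, because the set of all facts
over its constants is a model. So $\K$ is sensitive iff it is closed under unions.
Classes defined by LAV rules are closed under unions.

Conversely, suppose that $\K$ is closed under unions, and let $s$ exceed the number
of atoms in every disjunct of the given dependencies. We show that $\Lambda_{1,s}$,
defined for $\K$ as in Section~\ref{sec:hypaf}, defines $\K$. Note that
Lemma~\ref{lem:local} does not involve a translation. Let $S\models\Lambda_{1,s}$, and
let $\mu$ be a match in $S$ of one of the dependencies, with body facts
$f_1,\dots,f_j$. Take $M_i\in\K$ from Lemma~\ref{lem:local} for $B=\{f_i\}$. Rename so
that the sets $\dom(M_i)\setminus\dom(\{f_i\})$ are pairwise disjoint and avoid
$\dom(S)$. The union of the $M_i$ belongs to $\K$, so it contains a witness $W$ for
$\mu$. Each set $(W\cap M_i)\cup\{f_i\}$ has at most $s$ facts and is therefore mapped
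into $S$ by a map fixing the constants of $f_i$. These maps and the identity on
$\dom(S)$ agree wherever they overlap. Together they map $W$ into $S$ and fix the
values of $\mu$. As the dependency has no inequalities, the image of $W$ is a witness
for $\mu$ in $S$. Hence $S\in\K$. This proves (3), and $\K$ is SETAF-translatable by
Corollary~\ref{cor:upper}.

Finally, ten Cate, Fontaine and Kolaitis~\cite{tCFK15} proved that a finite set of
TGDs is equivalent on finite databases to a finite set of LTGDs iff its finite models
are closed under unions (see also~\cite[Theorem~21]{ZZJ20}). This gives (4).
\end{proof}

The dichotomy identifies the largest language of DCs and TGDs that contains keys and
foreign keys and has small SETAFs.

\begin{corollary}\label{cor:language}
Let $\mathcal L$ be a collection of DCs and TGDs that contains all keys and foreign
keys over all schemas. Every finite subset of $\mathcal L$ has a polynomial
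translation to SETAFs if and only if each DC in $\mathcal L$ is equivalent to finitely
many binary DCs and each TGD in $\mathcal L$ is equivalent to finitely many LTGDs.
\end{corollary}

\begin{proof}
Sufficiency is Corollary~\ref{cor:upper}. For necessity, apply
Theorem~\ref{thm:dichotomy} to each member of $\mathcal L$, noting that
$\Gamma_\tau\subseteq\mathcal L$.
\end{proof}

\section{Concluding Remarks}

\paragraph{Overview}
In the presence of keys and foreign keys, symmetric polynomial HYPAFs capture the
repairs of exactly the constraints defined by finitely many rules. Symmetric
polynomial SETAFs capture exactly LAV rules with self-defending DCs. In both cases
the construction of Definition~\ref{def:construction} is a normal form. Whenever such
a translation exists, there is one that runs in polynomial time, has attacks of
bounded size, and has the consistent subsets as its admissible sets.
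Theorem~\ref{thm:dichotomy} and Corollary~\ref{cor:upper} also confirm the suggestion
of~\cite{MVBN26} in a precise form. A finite set of TGDs that is not equivalent to
LTGDs, together with $\Gamma_\tau$, has polynomial HYPAFs but needs exponential
SETAFs.

\subsection{The Role of the Assumptions}

Keys and foreign keys cannot be left out of the results on SETAFs. On their own, DCs
with any number of atoms have symmetric polynomial SETAFs~\cite{BB20}. The reason is
that a repair under DCs attacks every fact it omits. Once a fact can be omitted
because a foreign key fails, this is no longer true.

Symmetry is used in Theorems~\ref{thm:hypaf} and~\ref{thm:setaf} and in
Corollary~\ref{cor:width}, and only through Lemma~\ref{lem:support}. We do not claim
those results without it. As in~\cite{MVBN26}, the extensions are the repairs
themselves. Our lower bounds do not cover frameworks whose extensions contain
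auxiliary arguments that are projected away afterwards.

\subsection{Discussion and Future Work}

Theorem~\ref{thm:setaf} applies to a fixed set that mixes DCs with existential TGDs,
but the dichotomy does not. Which sizes occur for such sets without symmetry remains
open. Two further questions are an exact characterization for each fixed width
greater than one, and one for Dung's frameworks, where the tails are singletons too.
It would also be of interest to treat constraints over an ordered domain, and repairs
that may insert facts.

\end{document}
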